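# The Number of Support Vectors in Multi-class Geometric Margin Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard-margin binary support vector machine (SVM) in $\mathbf R^n$ is determined by $n+1$ examples. Kusunoki and Tatsumi introduced a $c$-class SVM which minimizes the sum of inverse-squared geometric margins, and approximated it by a convex program that is exact for $c=2$. In this paper, we determine how accurate such approximations can be made. We consider separable data, a fixed $c\ge3$, and $n\ge c^3$. To preserve the optimal value within a factor $1+\varepsilon$, we show that $\Theta(n\varepsilon^{-(c-2)})$ examples are sufficient and, in the worst case, necessary. In their restricted model, where ratios of margin variables are bounded by a constant $\rho$, the exact exponent of $1/\varepsilon$ is $(\lfloor 4c/3\rfloor-3)/2$, provided that $\rho$ is large enough in terms of $c$. The same bounds hold for the number of variables in a fixed family of quasiconvex programs to which each example contributes a convex constraint. In particular, no such family is exact.

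## 1 Introduction

The binary SVM [3] owes its name to the fact that a few examples, the support vectors, determine its solution. In the hard-margin case, their number is bounded in terms of the dimension alone. This is a consequence of convexity, so convex multi-class models such as the all-together SVM [16] have the same property.

Those models do not maximize the geometric margins of class pairs, as Tatsumi and Tanino [14] observed. Kusunoki and Tatsumi [9] therefore proposed to minimize the sum of inverse-squared geometric margins. They call this nonconvex problem (P1). They also consider a restriction (P2), in which the variables for the functional margins lie in $[1,\rho]$. Their Theorem 1 states that a second-order cone program (P3) approximates the value of (P2) within the factor $\theta(\rho)=(1+\rho)^2/(4\rho)$. Their Corollary 1 states that, for two classes, (P3) with $\rho=1$ gives the value of (P1) exactly. Later studies treat other norms of the reciprocal margins [10] and the smallest pairwise margin [11,12].

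The accuracy can be improved by using more programs. Since $\theta(1+\sqrt\varepsilon)\le1+\varepsilon$, one can normalize one margin variable, subdivide the ranges of the others, and apply (P3) to each box. This gives the ratio $1+\varepsilon$ for (P2) with $O(\varepsilon^{-(N-1)/2})$ programs, where $N=\binom c2$.

In this paper, we find the best possible exponent of $1/\varepsilon$, both for the size of such formulations and for the number of examples needed to preserve the optimal value. For fixed $c\ge3$ and dimension $n\ge c^3$, it is $c-2$ for (P1), and $(\lfloor4c/3\rfloor-3)/2$ for (P2) with large fixed $\rho$. See Table 1. The second exponent reflects a geometric fact. Although the objective function has $N$ nonconvex terms, changing the lengths of the normal vectors usually rotates them as well, and the rotation cancels most of the nonconvexity.

**Table 1.** Exponents of $1/\varepsilon$.

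| Number of classes $c$ | 3 | 4 | 5 | 6 | 10 | 15 |
|---|---|---|---|---|---|---|
| (P2), subdivision of (P3) | 1 | 2.5 | 4.5 | 7 | 22 | 52 |
| (P2), optimal for large $\rho$ | 0.5 | 1 | 1.5 | 2.5 | 5 | 8.5 |
| (P1), optimal | 1 | 2 | 3 | 4 | 8 | 13 |

The closest earlier results concern convex models. Soberón [13] constructed multi-class SVMs with at most $(c-1)(n+1)$ support vectors, and coresets for the binary margin were given in [7]. We know of no earlier bound of this kind for (P1) or (P2). Helly-type bounds which depend on the accuracy were studied for covering problems by Demouth et al. [4]. We use the familiar idea of spending $\varepsilon^{-1/2}$ grid points on each curved direction, as in Dudley [5] and Vavasis [15]. The main work is to count these directions exactly and to control degenerate classifiers.

Section 2 defines the problems. Section 3 counts the nonconvex directions. Section 4 constructs the training sets for the lower bounds. Section 5 proves the upper bounds and states the main theorem. Section 6 contains concluding remarks.

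## 2 Multi-class SVMs and Support Vectors

### 2.1 Geometric Margin Maximization

Let $C=\{1,\dots,c\}$ with $c\ge3$, and let $E$ be the set of the $N$ pairs $pq$ with $p<q$. A linear classifier has parameters $w^p\in\mathbf R^n$ and $b_p\in\mathbf R$ for $p\in C$. For $e=pq$, we put $w_e=w^p-w^q$ and $u_e=\|w_e\|$, and introduce a variable $t_e=t_{pq}=t_{qp}>0$. An example $x$ with label $p$ imposes the constraints

$$\langle w^p-w^q,x\rangle+b_p-b_q\ge t_{pq},\qquad q\ne p. \tag{1}$$

A *training set* is a finite set $S\subset\mathbf R^n\times C$ which contains every label and whose constraints are feasible. We define

$$F(w,t)=\sum_{e\in E}\frac{u_e^2}{t_e^2},\qquad \operatorname{sp}(t)=\frac{\max_e t_e}{\min_e t_e},$$

and call $\operatorname{sp}(t)$ the *spread*. For $1\le\rho\le\infty$, let $\mathrm{OPT}_\rho(S)$ be the infimum of $F$ subject to $\operatorname{sp}(t)\le\rho$ and (1) for all examples of $S$.

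The problem is invariant under a common scaling of $(w,b,t)$. Hence, up to a factor $1/2$ and the substitution $s_{pq}=t_{pq}^2$, it is (P1) of [9] when $\rho=\infty$, and (P2) when $\rho<\infty$. Every feasible solution has $u_e>0$ for all $e$.

Throughout, $0<\varepsilon\le1$. Implicit constants never depend on $n$ or $\varepsilon$. Unless stated otherwise, they may depend on $c$ and $\rho$.

### 2.2 Support Vectors and Convex Formulations

Let $\mathrm{SV}_\rho(n,\varepsilon)$ be the least $k$ such that every training set $S$ in $\mathbf R^n$ contains a training set $T$ with

$$|T|\le k,\qquad \mathrm{OPT}_\rho(S)\le(1+\varepsilon)\,\mathrm{OPT}_\rho(T).$$

A *program* with $d\ge1$ variables consists of a quasiconvex function on $\mathbf R^d$, which may take the value $+\infty$, and a convex subset of $\mathbf R^d$ for each possible labeled example. Its value on $S$ is the infimum of the function over the intersection of the sets given by the examples of $S$.

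A *formulation* is a finite list of programs, fixed independently of $S$. Its *size* is the total number of variables, and $\mathrm{VAL}(S)$ is the least value of its programs. It has *ratio* $1+\varepsilon$ if

$$\mathrm{VAL}(S)\le \mathrm{OPT}_\rho(S)\le(1+\varepsilon)\mathrm{VAL}(S)$$

for every training set $S$ in $\mathbf R^n$. For instance, (P3) is a formulation of size $c(n+1)+N$ and ratio $\theta(\rho)$. Let $\mathrm{SIZE}_\rho(n,\varepsilon)$ be the least size of a formulation with ratio $1+\varepsilon$.

Consider such a formulation and a training set $S$. In each program, the convex set where the objective is below $\mathrm{VAL}(S)$ has no point satisfying all the examples. By Helly's theorem, at most $d+1$ of the examples already exclude this set (cf. [1]). Let $T$ consist of these examples for all programs, together with one example of each class. Then $\mathrm{OPT}_\rho(T)\ge\mathrm{VAL}(T)\ge\mathrm{VAL}(S)$. Therefore,

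$$\mathrm{SV}_\rho(n,\varepsilon)\le 2\,\mathrm{SIZE}_\rho(n,\varepsilon)+c. \tag{2}$$

It thus suffices to bound SV from below and SIZE from above.

## 3 Nonconvex Directions of the Objective Function

### 3.1 A Matrix Associated with a Classifier

We will need to merge classes, so we work with a loopless multigraph $G$ with oriented edges. Its *rank* $r$ is the number of vertices minus the number of components. Let $w$ assign vectors to the vertices, and let $t$ assign positive numbers to the edges. We write $F_G=\sum_e u_e^2/t_e^2$ and $\tau=(u_e/t_e)_e$, and assume $\tau\neq0$. Choose unit vectors $\nu_e$ with $w_e=u_e\nu_e$. They are unique if all $u_e$ are positive.

Let $H$ be the Euclidean space of the tuples $h=(\delta_e/t_e)_e$, where $\delta$ ranges over all assignments of vectors to the vertices. Define

$$(Jh)_e=\langle\nu_e,h_e\rangle\quad(h\in H),\qquad M=M(w,t)=JJ^*.$$

We will see that the nonconvex directions of $F$ correspond to the eigenvalues of $M$ above $3/4$.

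Let $\Pi$ be the orthogonal projection onto the $r$-dimensional space of the vectors $(y_e/t_e)_e$, where $y$ assigns scalars to the vertices. Then $J^*a=(\Pi\otimes I)(a_e\nu_e)_e$, and hence

$$M_{ef}=\Pi_{ef}\langle\nu_e,\nu_f\rangle. \tag{3}$$

This matrix does not depend on the orientation. We have $\operatorname{tr}M=\operatorname{tr}\Pi=r$, which is Foster's identity for electrical networks [6]. Clearly $\|J\|\le1$. Moreover, $(\tau_e\nu_e)_e=(w_e/t_e)_e$ belongs to $H$, so that $M\tau=\tau$. We record these facts.

**Lemma 1.** *The eigenvalues of $M$ lie in $[0,1]$, we have $M\tau=\tau$, and the eigenvalues of $M$ on $\tau^\perp$ sum to $r-1$.*

### 3.2 The Number of Large Eigenvalues

Let $G$ be the complete graph on $C$, and put

$$D=\lfloor 4c/3\rfloor-3=\lceil 4(c-2)/3\rceil-1.$$

By Lemma 1, at most $D$ eigenvalues on $\tau^\perp$ exceed $3/4$. We show that, for spread at most $\rho<\infty$, the next eigenvalue is bounded away from $3/4$.

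Suppose that it tends to $3/4$ along a sequence of pairs $(w,t)$. By translations, isometries and scalings, we may assume that $w^p\in\mathbf R^c$, $w^c=0$, $\min_e t_e=1$ and $\|\tau\|=1$. Pass to a limit of $w$, $t$ and the $\nu_e$. Some of the points $w^p$ may now coincide, but not all of them.

The limit matrix has $D+1\ge4(c-2)/3$ eigenvalues of at least $3/4$ on $\tau^\perp$. By Lemma 1, we have $D+1=4(c-2)/3$, these eigenvalues equal $3/4$, and the other eigenvalues on $\tau^\perp$ vanish. Thus the eigenvalue $1$ is simple, and

$$\operatorname{rank}J=1+\tfrac43(c-2)<2c-3. \tag{4}$$

We contradict (4) by a count of the kind used in rigidity theory [17].

First, suppose that three of the points are not collinear. Their triangle gives three independent rows of $J$. Every other point is joined to the triangle by two edges with independent directions, and these add two independent rows. Hence $\operatorname{rank}J\ge3+2(c-3)=2c-3$.

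Next, suppose that all points lie on a line with unit direction $\nu$. Let $G'$ be the graph on $C$ formed by the edges with $\nu_e\ne\pm\nu$. If $y$ is constant on each component of $G'$, then $\delta=y\nu$ gives $\|Jh\|=\|h\|$. Since the eigenvalue $1$ is simple, $G'$ has at most two components. It has exactly two, because its edges have length zero and $w$ is not constant.

Choose $\nu'\perp\nu$ such that $\langle\nu',\nu_e\rangle\ne0$ on all edges of $G'$, and consider the $2c$-dimensional space of the assignments $\delta=y\nu+y'\nu'$. If $Jh=0$, then the edges between the two components force $y$ to be constant. The edges of $G'$ then force $y'$ to be constant on each component. Hence the kernel has dimension at most $3$, and again $\operatorname{rank}J\ge2c-3$.

This proves the following lemma.

**Lemma 2.** *For $\rho<\infty$, there is $\lambda=\lambda(c,\rho)\in(0,3/4)$ with the following property. If the points $w^p$ are distinct and $\operatorname{sp}(t)\le\rho$, then $M(w,t)$ has at most $D$ eigenvalues above $\lambda$ on $\tau^\perp$.*

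### 3.3 A Configuration Attaining the Bound

Join two of the classes by $j=\lceil(c-2)/3\rceil$ internally disjoint paths which together contain all the other classes. The first path has length $k_1\in\{2,3,4\}$, and the others have length $k_i=4$. This graph has $c-2+j=D+1$ edges. We orient all paths in the same way.

Choose positive numbers $\omega_i$ with sum $1$ and $\omega_1>2/3$. Then

$$\kappa_i:=\frac{1-\omega_i}{k_i-1}<\frac13\qquad\text{for every } i.$$

On path $i$, put $t_e=(k_i\omega_i)^{-1/2}$. Let $P_i$ be the projection onto the vectors which are supported on path $i$ and have sum zero. The range of $\Pi$ consists of the vectors $a$ for which $\sum t_ea_e$ is the same on all paths. Hence

$$\Pi=\sum_iP_i+zz^\top,\qquad z_e=\sqrt{\omega_i/k_i}\ \text{ on path } i.$$

Decompose $\mathbf R^{c-1}$ orthogonally into a line with unit vector $\nu$ and spaces of dimensions $k_i-1$. Assign to the edges $e$ of path $i$ the unit vertices $\zeta_e$ of a regular simplex centered at the origin of the $i$th space. For $0<\chi<1$, put

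$$\nu_e=\sqrt\chi\,\nu+\sqrt{1-\chi}\,\zeta_e,\qquad w_e=\nu_e/k_i.$$

The vectors $w_e$ sum to $\sqrt\chi\,\nu$ on every path, so they are the differences of points $w^p$. These points are distinct, since nonempty proper partial sums of the simplex vertices are nonzero.

The Gram matrix of the $i$th simplex is $\frac{k_i}{k_i-1}P_i$. On path $i$, we have $\Pi_{ef}=I_{ef}-(1-\omega_i)/k_i$. Thus (3) gives

$$M=\chi\Pi+(1-\chi)\Big(I-\sum_i\kappa_iP_i\Big).$$

If we drop the positive semidefinite term $\chi zz^\top$, the eigenvalues become $1-\chi$ and $1-(1-\chi)\kappa_i$. For $\chi$ slightly below $1/4$, all of them exceed $3/4$. Hence so do all $D+1$ eigenvalues of $M$.

Now add the remaining class pairs, and let their $t_e$ tend to infinity. Since the original graph is connected, the new $\Pi$ tends to the old one padded with zeros, and the same is true of $M$. For some finite $t$, the complete graph therefore has $D$ eigenvalues above $3/4$ on $\tau^\perp$. Let $\rho_c$ be the spread of this $t$.

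There is also a simpler configuration. For distinct collinear points and constant $t$, the matrix $M$ equals $\Pi$ after reorienting the edges. It has $c-2$ eigenvalues equal to $1$ on $\tau^\perp$. Since $D=c-2$ for $c\le5$, we can take $\rho_c=1$ in those cases. We have obtained the following lemma.

**Lemma 3.** *There are distinct points $w^p\in\mathbf R^{c-1}$ and a vector $t$ of finite spread $\rho_c$ for which $M$ has $D$ eigenvalues above $3/4$ on $\tau^\perp$. With spread $1$, one can obtain $c-2$ such eigenvalues.*

## 4 Training Sets with Many Support Vectors

### 4.1 From Linear Inequalities to Examples

Consider variables $v^p\in\mathbf R^m$ for $p\in C$, taken modulo a common translation, and $t\in\mathbf R^E$. We call the $(2m+1)N$ linear forms $\pm(v_e)_i$ and $-t_e$ *elementary*. A *system* $\Sigma$ is a finite list of inequalities $\ell(v,t)>0$, where each $\ell$ is a nonnegative combination of elementary forms. Equivalently, each $\ell$ is a linear form whose coefficients on $t$ are nonpositive. The *value* of $\Sigma$ is the infimum of $F(v,t)$ over its solutions with $t>0$ and $\operatorname{sp}(t)\le\rho$.

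Suppose that $\Sigma$ has a finite value of at least $\alpha$, and that every subsystem with fewer than $K$ inequalities has value below $\alpha/(1+\varepsilon)$. We convert $\Sigma$ into a training set. Fix one solution of $\Sigma$, and one solution with $F<\alpha/(1+\varepsilon)$ for each of these subsystems, all with spread at most $\rho$. We call these finitely many points the *chosen solutions*.

First, we make every inequality involve only one class pair. For each elementary form $\psi$, append a coordinate $\phi^r_\psi$ to $v^r$ for every $r\in C$, and call the extended vector $w^r$. Let $\gamma>0$. If $\psi$ belongs to the pair $pq$, we require

$$\gamma\psi(v,t)>\phi_\psi^p-\phi_\psi^q,\qquad \phi_\psi^p>\phi_\psi^1\ \text{ if }p\ne1,\qquad \phi_\psi^c>\phi_\psi^q\ \text{ if }q\ne c. \tag{5}$$

For each form $\ell=\sum_\psi\mu_\psi\psi$ of $\Sigma$, where $\mu_\psi\ge0$, we require

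$$\sum_\psi\mu_\psi(\phi^1_\psi-\phi^c_\psi)>0. \tag{6}$$

By (5), we have $\phi^1_\psi-\phi^c_\psi<\gamma\psi(v,t)$, so that (6) implies $\ell(v,t)>0$. Conversely, (5) allows $\phi^1_\psi-\phi^c_\psi$ to be arbitrarily close to $\gamma\psi(v,t)$. Each chosen solution therefore extends to a solution of (5) and of the inequalities (6) of its own subsystem, with $\phi$ proportional to $\gamma$. We fix $\gamma$ so small that the bounds $F<\alpha/(1+\varepsilon)$ remain true.

Every inequality in (5) and (6) has the form $\langle w_e,x\rangle>\kappa t_e$ with $\kappa\ge0$. Strengthen it to $\langle w_e,x\rangle\ge\kappa't_e$, with $\kappa'>\kappa$ so close to $\kappa$ that the chosen solutions which satisfied it still do. After rescaling $x$, it reads

$$\langle w_e,x\rangle\ge t_e. \tag{7}$$

Second, we append $N$ more coordinates, with basis vectors $\mathbf 1_e$ for $e\in E$. For each inequality (7) with $e=pq$, we put two examples into $S$:

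$$(x,L\mathbf 1_e)\ \text{ with label }p,\qquad(-x,L\mathbf 1_e)\ \text{ with label }q.$$

Every label occurs. Adding the constraints (1) of these two examples for the pair $pq$ gives (7). Since deleting coordinates does not increase $F$, we obtain $\mathrm{OPT}_\rho(S)\ge\alpha$.

Extend each chosen solution by $b=0$, and let the new coordinate $e$ of $w^r$ be $L^{-1/2}$ if $r\in e$, and $0$ otherwise. If the solution satisfies (7), then the two examples satisfy (1) for the pair $pq$. Against any third class, the left side of (1) is $\sqrt L+O(1)$ as $L\to\infty$. The value of $F$ changes by $O(1/L)$.

Hence, for large $L$, the constraints of $S$ are feasible. Moreover, a training set $T\subset S$ with $|T|<K$ involves fewer than $K$ of the inequalities (6), and so $\mathrm{OPT}_\rho(T)<\alpha/(1+\varepsilon)$. Padding the inputs with zeros changes none of these values. We have proved the following lemma.

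**Lemma 4.** *Suppose that a system in $\mathbf R^m$ has a finite value of at least $\alpha$, and that all its subsystems with fewer than $K$ inequalities have values below $\alpha/(1+\varepsilon)$. Then $\mathrm{SV}_\rho(n,\varepsilon)\ge K$ for all $n\ge m+(2m+2)N$.*

For $m\le c-1$, the condition on $n$ holds whenever $n\ge c^3$.

### 4.2 Bounded Spread

Let $\rho<\infty$. Take a configuration $(v^0,t^0)$ from Lemma 3 with spread less than $\rho$ and with $d$ eigenvalues above $3/4$ on $\tau^\perp$. Scale $v^0$ so that $F(v^0,t^0)=1$. Let $U\subset H$ be the image under $J^*$ of the span of the corresponding eigenvectors. Then $\dim U=d$, and every nonzero $h\in U$ satisfies

$$\langle Jh,\tau\rangle=0,\qquad \|Jh\|^2>\tfrac34\|h\|^2. \tag{8}$$

Define an affine map $z(h,s)=(v,t)$ on $U\times\mathbf R$ by

$$v_e=v^0_e+t^0_eh_e,\qquad t_e=t_e^0\Big(1+s+\frac{2(Jh)_e}{3\tau_e}\Big),$$

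and put $\Phi=F\circ z$. Expanding each term, we obtain

$$\begin{aligned}\Phi(h,0)&=\sum_e\frac{\tau_e^2+2\tau_e(Jh)_e+\|h_e\|^2}{\big(1+2(Jh)_e/(3\tau_e)\big)^2}\\&=1+\tfrac23\langle Jh,\tau\rangle+\|h\|^2-\tfrac43\|Jh\|^2+O(\|h\|^3).\end{aligned}$$

By (8), the linear term vanishes and the quadratic term is negative definite. Also, $\partial_s\Phi(0,0)=-2$. Hence the equation $\Phi(h,g(h))=1$ defines a smooth function $g$ near $0$, with $g(0)=0$ and a negative definite Hessian.

Choose a ball $U_0\subset U$ around $0$ and an interval $I_0\supset g(U_0)$. We take them so small that $t>0$, $\operatorname{sp}(t)\le\rho$ and $\partial_s\Phi\le-1$ on $U_0\times I_0$, and that, for some $\mu>0$,

$$g\Big(\frac{h+h'}2\Big)\ge\frac{g(h)+g(h')}2+\mu\|h-h'\|^2\qquad(h,h'\in U_0).$$

We may assume that $\varepsilon$ is small. Then $U_0$ contains $K=\Omega(\varepsilon^{-d/2})$ points $h^i$, with $K\geq 2$, whose mutual distances are at least $\sqrt{3\varepsilon/\mu}$. Put $z^i=z(h^i,g(h^i))$, so that $F(z^i)=1$.

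Let $Q$ be the convex hull of the midpoints $(z^i+z^j)/2$ with $i\ne j$. The parameters of these midpoints satisfy the convex condition $s\le g(h)-3\varepsilon$. Therefore,

$$F\ge1+3\varepsilon\quad\text{on }Q. \tag{9}$$

The cone

$$Q'=\{(av,at-r):a\ge0,\ (v,t)\in Q,\ r\in\mathbf R^E_{\ge0}\}$$

is finitely generated. Hence it is described by finitely many inequalities $\ell_i\ge0$, and their coefficients on $t$ are nonpositive. By (8), the form $\ell_0(v)=\sum_e\langle v^0_e,v_e\rangle/(t^0_e)^2$ equals $1$ on $Q$. For $\gamma>0$, the inequalities $\ell_i+\gamma\ell_0>0$ thus form a system $\Sigma_\gamma$ which holds on $Q$.

For small $\gamma$, its value is at least $1+2\varepsilon$. Otherwise, as $\gamma\to0$, there would be solutions of norm $1$ with $t>0$ and $F<1+2\varepsilon$. A subsequence converges to a nonzero point $(av',at'-r)$ of $Q'$, with $(v',t')\in Q$ and $at'-r\ge0$. This forces $a>0$. Along the subsequence, $v\to av'$ and $\lim t_e\le at'_e$. Hence $\liminf F\ge F(v',t')$, contrary to (9).

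Each inequality of $\Sigma_\gamma$ is violated by at most one $z^i$, because it holds at all the midpoints. This is the hiding-set argument of [8]. Consequently, every subsystem with fewer than $K$ inequalities has value at most $1$. Lemma 4 with $\alpha=1+2\varepsilon$ now gives the following bounds.

**Proposition 1.** *Let $n\ge c^3$. If $\rho_c<\rho<\infty$, then $\mathrm{SV}_\rho(n,\varepsilon)=\Omega(\varepsilon^{-D/2})$. If $1<\rho<\infty$, then $\mathrm{SV}_\rho(n,\varepsilon)=\Omega(\varepsilon^{-(c-2)/2})$.*

### 4.3 Unbounded Spread

For $\rho=\infty$, different pairs can have very different scales. We exploit this by exponential weights on lattice points, a device also used in [2].

Put $k=c-1$ and $B=\lfloor(1/\varepsilon-1)/2\rfloor$. Then $B+1\ge1/(3\varepsilon)$ and $(1+\varepsilon)(B+\frac12)\le B+1$. Let $\mathcal A$ be the set of vectors $a\in\mathbf Z_{\ge0}^k$ with sum $B$.

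For $i\le k$, write $x_i$ for the first coordinate of $v^i-v^c\in\mathbf R^m$, and write $t_i$ for $t_{ic}$. Let $z_1,\dots,z_{m-1}$ be the other coordinates of $v^1-v^c$, and put $z_m=-\sum_{j<m}z_j$. For large $R$ and $\Gamma$, consider the system

$$\ell_a+\Gamma z_j>0\quad(a\in\mathcal A,\ 1\le j\le m),\qquad \ell_a=\sum_{i=1}^kR^{-a_i}\big(x_i-\sqrt{a_i+1}\;t_i\big). \tag{10}$$

It is satisfied by $x_i=1$, $z=0$ and small $t$.

Summing over $j$ shows that (10) implies $\ell_a>0$ for all $a\in\mathcal A$. If $F<B+1$, then $\sum_i\lfloor x_i^2/t_i^2\rfloor\le B$. Hence some $a\in\mathcal A$ satisfies $x_i^2/t_i^2<a_i+1$ for all $i$, and this gives $\ell_a<0$. The value of (10) is therefore at least $B+1$.

Now delete the inequality with index $(a,j)$. Put

$$t_i=R^{a_i},\qquad x_i=R^{a_i}\sqrt{a_i+\tfrac1{4k}},\qquad \Gamma z_{j'}=k\ \ (j'\ne j),\qquad\Gamma z_j=-(m-1)k.$$

Let $v^c$ and all unspecified coordinates of $v$ be zero. For $a'\in\mathcal A$, we have

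$$\ell_{a'}=\sum_iR^{a_i-a_i'}\Big(\sqrt{a_i+\tfrac1{4k}}-\sqrt{a_i'+1}\Big).$$

If $a'=a$, this sum exceeds $-k$. If $a'\ne a$, then $a_i>a_i'$ for some $i$. All such terms tend to $+\infty$ with $R$, while the other terms stay bounded. Thus all the remaining inequalities hold for large $R$.

Taking $\Gamma$ and the variables $t_{pq}$ with $p,q<c$ large makes $F$ arbitrarily close to $B+\frac14$. Hence every proper subsystem has value below $B+\frac12$. Lemma 4 applies with $\alpha=B+1$ and

$$K=m\binom{B+c-2}{c-2}.$$

With $m=\lfloor(n-2N)/(2N+1)\rfloor$, we arrive at the following bound.

**Proposition 2.** *If $n\ge c^3$, then $\mathrm{SV}_\infty(n,\varepsilon)=\Omega(n\varepsilon^{-(c-2)})$.*

## 5 Formulations of Optimal Order

### 5.1 Covering by Convex Cones

In this section, a *cone* is a convex set of pairs $(w,t)$ with $t>0$ which is closed under positive scalings and under increasing the entries of $t$. Neither operation increases $F_G$. Hence any convex set of pairs with $t>0$ can be enlarged to a cone without changing an upper bound on $F_G$.

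Let $G$ be a loopless multigraph with at most $N$ edges, and let $\rho<\infty$ and $0<\lambda<3/4$. We make the following assumption.

**(A)** If all $u_e$ are positive and $\operatorname{sp}(t)\le\rho$, then $M(w,t)$ has at most $d$ eigenvalues above $\lambda$ on $\tau^\perp$.

We will cover the set

$$Z_G(\rho)=\{(w,t):F_G(w,t)\le1,\ \operatorname{sp}(t)\le\rho,\ u_e>0\text{ for all }e\}$$

by cones on which $F_G\le1+\varepsilon$. It suffices to cover the points with $F_G=1$ and $\min_e t_e=1$. Let $\eta>0$ be small in terms of $N$ and $\lambda$. The constants in $O(\eta)$ below depend only on $N$.

We divide the points into cells in three steps.

1. Fix a vector $\sigma$ of integer powers of $1+\eta$ such that $\sigma_e\le t_e<(1+\eta)\sigma_e$. There are $O((1+\log\rho)^N)$ choices, and $\operatorname{sp}(\sigma)\le\rho$. From now on, $\tau$, $J$ and $M$ refer to $(w,\sigma)$. In particular, $1\le\|\tau\|\le1+\eta$.

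2. Divide further, so that within each part $M$ varies by at most $\eta$ in operator norm, $\tau$ varies by at most $\eta$, and every ratio $\tau_e/(\tau_e+\tau_f)$ varies by at most $\eta^4/4$. The number of parts is bounded in terms of $N$ and $\eta$. In each part, choose a reference point with data $M^0$ and $\tau^0$. Rescale every point $(w,t)$ of the part by a factor $1+O(\eta)$ so that $\langle\tau,\tau^0\rangle=\|\tau^0\|$. This does not change $F_G$, $M$ or the ratios.

3. Let $P$ project onto the eigenvectors of $M^0$ in $(\tau^0)^\perp$ with eigenvalues above $\lambda$. By (A), we can divide each part into $O(\varepsilon^{-d/2})$ cells on which $P\tau$ varies by at most $\sqrt\varepsilon$.

We first compare two points $(w,t)$ and $(w',t')$ of one cell. Put

$$a=\tau'-\tau,\qquad h_e=(w_e'-w_e)/\sigma_e,\qquad A=\max_e|a_e|.$$

Then $|a_e|\le\|h_e\|$. After exchanging the two points if necessary, we have

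$$a_e\le\eta(\tau_e+A)\qquad\text{for all }e. \tag{11}$$

Indeed, otherwise there are $e$ and $f$ with $a_e>\eta(\tau_e+A)$ and $-a_f>\eta(\tau_f'+A)$. Then $\tau_e,\tau_e',\tau_f,\tau_f'$ are all less than $A/\eta$, and $\tau_e'\tau_f-\tau_e\tau_f'\ge a_e|a_f|>\eta^2A^2$. It follows that

$$\frac{\tau_e'}{\tau_e'+\tau_f'}-\frac{\tau_e}{\tau_e+\tau_f}>\frac{\eta^4}4,$$

contrary to step 2.

From $(\tau_e+a_e)^2=\|\tau_e\nu_e+h_e\|^2$, we obtain

$$0\le a_e-(Jh)_e=\frac{\|h_e\|^2-a_e^2}{2\tau_e}\le\min\Big\{\frac{\|h_e\|^2}{2\tau_e},\,2\|h_e\|\Big\}.$$

Multiply (11) by $a_e-(Jh)_e$ and sum over $e$. This gives $\|a\|^2\le\langle a,Jh\rangle+O(\eta)\|h\|^2$. Furthermore,

$$2\langle a,Jh\rangle\le\tfrac43a^\top Ma+\tfrac34\|h\|^2,\qquad a^\top Ma\le(\lambda+\eta)\|a\|^2+\varepsilon,$$

where the second inequality uses $a\perp\tau^0$ and $\|Pa\|^2\le\varepsilon$. Combining these three inequalities, we get

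$$\Lambda\|a\|^2\le(1+O(\eta))\|h\|^2+2\varepsilon,\qquad\Lambda=\tfrac43\big(2-\tfrac43\lambda\big)>\tfrac43. \tag{12}$$

This conclusion is symmetric in the two points.

Next, we consider a convex combination $(\bar w,\bar t)$ of points of the cell, regarded as the mean of a random point $(w,t)$. Write $t_e=\bar t_e(1+\xi_e)$, so that $\mathbb E\xi_e=0$ and $|\xi_e|=O(\eta)$. For $\xi>-1$ and real $u,\bar u$, direct expansion gives

$$\frac{u^2}{(1+\xi)^2}-u^2+2\xi\bar u^2+\frac{4+2\xi}{3+2\xi}(u-\bar u)^2=\frac1{3+2\xi}\Big(2(1+\xi)\bar u-\frac{2+\xi}{1+\xi}u\Big)^2\ge0.$$

Taking $u=u_e$, $\bar u=\mathbb Eu_e$ and $\xi=\xi_e$, we obtain

$$\frac{\mathbb Eu_e^2}{\bar t_e^2}\le\mathbb E\frac{u_e^2}{t_e^2}+\big(\tfrac43+O(\eta)\big)\frac{\operatorname{Var}u_e}{\bar t_e^2}.$$

Let $(w',t')$ be an independent copy of $(w,t)$. Then $\operatorname{Var}u_e=\frac12\mathbb E(u_e'-u_e)^2$ and $\|\bar w_e\|^2=\mathbb Eu_e^2-\frac12\mathbb E\|w_e'-w_e\|^2$. Since $\bar t_e/\sigma_e=1+O(\eta)$, summation over $e$ yields

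$$F_G(\bar w,\bar t)\le1+\tfrac12\mathbb E\Big[\big(\tfrac43+O(\eta)\big)\|a\|^2-(1-O(\eta))\|h\|^2\Big].$$

By (12), the right side is at most $1+\varepsilon$ when $\eta$ is small enough in terms of $N$ and $\lambda$. Enlarging the convex hulls of the cells to cones proves the following lemma.

**Lemma 5.** *Under (A), the set $Z_G(\rho)$ is covered by $O((1+\log\rho)^N\varepsilon^{-d/2})$ cones on which $F_G\le1+\varepsilon$. The implicit constant depends only on $N$ and $\lambda$.*

### 5.2 Separation of Scales

We now cover $Z_G(\infty)$ for the complete graph $G$ on $C$. We may assume $\varepsilon<1/2$. Given a point $(w,t)$ of this set, replace each $t_e$ by $\min\{t_e,u_e/\varepsilon\}$. It suffices to cover the new point, which satisfies $\varepsilon\le u_e/t_e\le1$ and $F\le1+N\varepsilon$.

Sort the lengths $u_e$ increasingly, and cut the list wherever two consecutive lengths have ratio above $c/\varepsilon$. This divides $E$ into levels $E_1,\dots,E_L$. The number of possible divisions depends only on $c$. On each level, $t$ has spread at most $\rho'=(c/\varepsilon)^{N+1}$.

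For level $i$, represent each component of the graph $(C,E_1\cup\dots\cup E_{i-1})$ by its smallest label. Moving the ends of the edges of $E_i$ to their representatives gives a multigraph $G_i$. For $e\in E_i$, let $\tilde w_e$ be the difference of $w$ along the moved edge. Each end moves along fewer than $c$ edges, each of length at most $\varepsilon u_e/c$. Hence $\|\tilde w_e-w_e\|\le2\varepsilon u_e$. It follows that $\tilde w_e\ne0$, that $G_i$ is loopless, and that

$$\|\tilde w_e-w_e\|\le2\varepsilon t_e. \tag{13}$$

The rank $r_i\ge1$ of $G_i$ is the decrease in the number of components caused by $E_i$. Therefore $\sum_ir_i=c-1$.

We have $\sum_iF_{G_i}\le(1+2\varepsilon)^2(1+N\varepsilon)$. Choose budgets $\beta_i\ge F_{G_i}$ which are positive integer multiples of $\varepsilon$, and whose sum is a number $\beta=1+O(\varepsilon)$ depending only on $c$ and $\varepsilon$. There are $O(\varepsilon^{-(L-1)})$ possible budget vectors.

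For each level, the points with $F_{G_i}\le\beta_i$, nonzero edge vectors and spread at most $\rho'$ can be covered by $O(\varepsilon^{-(r_i-1)})$ cones on which $F_{G_i}\le(1+\varepsilon)\beta_i$. To see this, we distinguish two cases.

- If $r_i=1$, all edges join the same two vertices. The condition $F_{G_i}\le\beta_i$ reads $\|\tilde w_e\|\le\sqrt{\beta_i}\,(\sum_{f\in E_i}t_f^{-2})^{-1/2}$. The right side is concave in $t$, so one cone suffices.

- If $r_i\ge2$, Lemma 1 gives (A) with $\lambda=2/3$ and $d=\lfloor3(r_i-1)/2\rfloor$. Lemma 5, applied to $w/\sqrt{\beta_i}$, gives $O(\log^N(1/\varepsilon)\,\varepsilon^{-3(r_i-1)/4})$ cones. This is $O(\varepsilon^{-(r_i-1)})$.

Choose one cone for each level, and impose these conditions together with the convex constraints (13). On the resulting convex set, the triangle inequality gives

$$\sqrt F\le\sqrt{(1+\varepsilon)\beta}+2\varepsilon\sqrt N=1+O(\varepsilon).$$

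For each division into levels, the number of these sets is

$$O\big(\varepsilon^{-(L-1)-\sum_i(r_i-1)}\big)=O(\varepsilon^{-(c-2)}).$$

Finally, we enlarge them to cones and divide $\varepsilon$ by a constant. Together with Lemmas 2 and 5 for finite $\rho$, this proves the following proposition.

**Proposition 3.** *For the complete graph $G$ on $C$, the set $Z_G(\rho)$ is covered by cones on which $F\le1+\varepsilon$. Their number is $O(\varepsilon^{-D/2})$ for fixed $\rho<\infty$, and $O(\varepsilon^{-(c-2)})$ for $\rho=\infty$.*

### 5.3 The Main Result

For each cone $\mathcal K$ of Proposition 3, take the program with variables $(w,b,t)$, constraints (1), and objective function

$$\varphi_{\mathcal K}(w,t)=\inf\{\mu>0:(w,\sqrt\mu\,t)\in\mathcal K\}.$$

We set $\varphi_{\mathcal K}=+\infty$ unless $t>0$ and $\operatorname{sp}(t)\le\rho$. The sets $\{(w,t):(w,\sqrt\mu\,t)\in\mathcal K\}$ are convex and increase with $\mu$. Hence $\varphi_{\mathcal K}$ is quasiconvex.

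At every feasible solution of a training set, Proposition 3 gives

$$\frac{F}{1+\varepsilon}\le\min_{\mathcal K}\varphi_{\mathcal K}\le F.$$

These programs therefore form a formulation with ratio $1+\varepsilon$, and each of them has $c(n+1)+N$ variables. Combining this with (2) and Propositions 1 and 2, we obtain our theorem.

**Theorem 1.** *Fix $c\ge3$, and put $D=\lfloor4c/3\rfloor-3$. There is a constant $\rho_c\geq 1$, with $\rho_c=1$ for $c\le5$, such that the following statements hold for $n\ge c^3$ and $0<\varepsilon\le1$.*

1. *Both $\mathrm{SV}_\infty(n,\varepsilon)$ and $\mathrm{SIZE}_\infty(n,\varepsilon)$ are $\Theta(n\varepsilon^{-(c-2)})$.*
2. *For fixed $\rho$ with $\rho_c<\rho<\infty$, both $\mathrm{SV}_\rho(n,\varepsilon)$ and $\mathrm{SIZE}_\rho(n,\varepsilon)$ are $\Omega(\varepsilon^{-D/2})$ and $O(n\varepsilon^{-D/2})$.*

*The upper bounds hold for every $n\ge1$, and the one in statement 2 holds for every fixed finite $\rho\ge1$.*

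By Propositions 1 and 2, $\mathrm{SV}_\rho(n,\varepsilon)$ is unbounded as $\varepsilon\to0$ for every $\rho>1$. Thus the exactness result of [9] for two classes has no counterpart for three or more.

**Corollary 1.** *Let $c\ge3$, $n\ge c^3$ and $1<\rho\le\infty$. No formulation satisfies $\mathrm{VAL}(S)=\mathrm{OPT}_\rho(S)$ for all training sets $S$ in $\mathbf R^n$. The number of examples needed to preserve $\mathrm{OPT}_\rho$ exactly is not bounded in terms of $c$, $n$ and $\rho$.*

## 6 Concluding Remarks

We have determined the exponent of $1/\varepsilon$ in the number of support vectors, and in the size of quasiconvex formulations, for the hard-margin models of Kusunoki and Tatsumi in dimension $n\ge c^3$. It is $c-2$ for (P1), and $(\lfloor4c/3\rfloor-3)/2$ for (P2) with large fixed $\rho$. These are bounds on size and use no complexity assumption. They are not bounds on running time, and we have not given efficient descriptions of the cones in Sect. 5.

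Several questions remain open. For (P2), our bounds differ by a factor $n$, and the exponent is undetermined when $c\ge6$ and $1<\rho\le\rho_c$. Low-dimensional inputs and soft margins also require further study.

## References

1. Amenta, N.: Helly-type theorems and generalized linear programming. Discrete Comput. Geom. **12**, 241–261 (1994)
2. Bárány, I., Howe, R., Scarf, H.E.: The complex of maximal lattice free simplices. Math. Program. **66**, 273–281 (1994)
3. Cortes, C., Vapnik, V.N.: Support-vector networks. Mach. Learn. **20**(3), 273–297 (1995)
4. Demouth, J., Devillers, O., Glisse, M., Goaoc, X.: Helly-type theorems for approximate covering. Discrete Comput. Geom. **42**(3), 379–398 (2009)
5. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
6. Foster, R.M.: The average impedance of an electrical network. In: Reissner Anniversary Volume: Contributions to Applied Mechanics, pp. 333–340 (1949)
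7. Har-Peled, S., Roth, D., Zimak, D.: Maximum margin coresets for active and noise tolerant learning. In: IJCAI (2007)
8. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
9. Kusunoki, Y., Tatsumi, K.: A multi-class support vector machine based on geometric margin maximization. In: IUKM 2018. LNAI, vol. 10758, pp. 101–113 (2018)
10. Kusunoki, Y., Tatsumi, K.: Multi-class support vector machine based on minimization of reciprocal-geometric-margin norms. Eur. J. Oper. Res. (2025)
11. Nakayama, Y., Yamagishi, M., Yamada, I.: A hierarchical convex optimization for multiclass SVM achieving maximum pairwise margins with least empirical hinge-loss. arXiv:2004.08180 (2020)
12. Nie, F., Hao, Z., Wang, R.: Multi-class support vector machine with maximizing minimum margin. In: AAAI (2024)
13. Soberón, P.: Tverberg's theorem and multi-class support vector machines. arXiv:2404.16724 (2024)
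14. Tatsumi, K., Tanino, T.: Support vector machines maximizing geometric margins for multi-class classification. TOP **22**(3), 815–840 (2014)
15. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
16. Weston, J., Watkins, C.: Support vector machines for multi-class pattern recognition. In: ESANN, pp. 219–224 (1999)
17. Whiteley, W.: Some matroids from discrete applied geometry. Contemp. Math. **197**, 171–311 (1996)
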